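# The Solution Space of Order of Magnitude Comparisons of Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

The constraint "$a$ is much closer to $b$ than $c$ is to $d$" can be read as saying that one distance is more than $B$ times the other. Davis showed that, for $n$ points and $B>n$, the existence of a solution to a system of such constraints does not depend on the dimension. We study the space of all solutions in which the points are distinct, assuming $B\ge n-1$. In dimension at least two, any two solutions are joined by five straight moves. In every dimension, the integral cohomology of the space is free, with an explicit basis indexed by forests that do not depend on the dimension. It follows that the Betti numbers always add up to the number of orders in which the points can be placed on a line. The bound $n-1$ in the basis theorem is exact. If we assume only $B\ge n^{1-\delta}$, for any fixed $0<\delta<1$, then deciding whether two planar solutions can be joined is PSPACE-hard.

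## 1. Introduction

Comparisons of distance are usually hard to reason with, but comparisons of order of magnitude are not. Davis (1999) gave a polynomial-time consistency test for systems of "much closer" constraints on $n$ points. He proved that the test stays correct in every Euclidean space when "much" means a finite factor $B>n$. (His argument also covers $B\ge n-1$.)

That theorem says when the set of solutions is empty. In this paper we ask what the set looks like when it is not. Can the points move from one solution to another without breaking a constraint? If the set has holes, how many are there, and does their number depend on the dimension?

Throughout, the points are distinct and lie in $\mathbb R^d$. We prove the following.

1. For $B\ge n-1$, the homotopy type of the solution space does not depend on $B$ (Section 4).

2. For $B\ge n-1$ and $d\ge2$, any two solutions are joined by five straight moves (Section 4).

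3. For $B\ge n-1$ and $d\ge1$, the integral cohomology of the solution space is free. A basis is indexed by the forests that pass a test, which is independent of $d$ and takes polynomial time. This is the main result (Section 5).

4. Under the same assumptions, the sum of the Betti numbers equals the number of left-to-right orders of solutions on the line (Section 5).

5. Results 1 and 3 fail for every $1\le B<n-1$. For $n\ge6$ and a ratio slightly above $n-5$, the space can be empty on the line, disconnected in the plane, and have torsion in three dimensions (Section 6).

6. For each fixed $0<\delta<1$, deciding whether two planar solutions can be joined is PSPACE-hard for ratios $B\ge n^{1-\delta}$ (Section 6).

With no constraints, result 3 is the theorem of Arnold (1969) and Cohen (1976), which we use. Equalities like result 4 are known for hyperplane arrangements (Varchenko and Gelfand, 1987; Moseley, 2017). The closest is due to Dorpalen-Barry, Proudfoot, and Wang (2022), who restrict one coordinate of the configuration to an open convex set. Our constraints involve all coordinates and are not convex. Result 1 follows the pattern of a theorem on hard spheres by Baryshnikov, Bubenik, and Kahle (2014), whose threshold is also set by a taut chain.

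The proof of result 3 draws on several earlier ideas. Its algebraic step is analogous to the acyclicity of Orlik–Solomon coefficient systems on buildings (de Shalit, 2001; Grosse-Klönne, 2005). Elias, Miyata, Proudfoot, and Vecchi (2024) filter a complex by no-broken-circuit monomials and treat each piece by convexity. We do likewise, using tropical convexity (Develin and Sturmfels, 2004) in the space of ultrametrics (Ardila and Klivans, 2006). Our coordinates near a tree are in the style of Fulton and MacPherson (1994).

Sections 2 and 3 give examples and definitions, and Section 7 lists what remains open. The longer proofs are in the appendix.

## 2. Examples

**Example 1:** Four vehicles must travel so that 1 and 2 are always much closer together than 3 and 4. On a single-lane road they cannot pass one another, so each possible order is a separate component of the solution space. An order is impossible exactly when both 3 and 4 lie between 1 and 2. Thus 20 of the 24 orders are possible.

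**Example 2:** The same vehicles now travel on a plane, with $B\ge3$. The solution space is connected, but it has holes, since the vehicles can circle one another. We shall see that its Betti numbers are $1,6,9,4$. For aircraft in three dimensions the same four numbers appear, in degrees $0,2,4,6$. In each case the total is 20.

The agreement is not true of distance comparisons in general. The requirement that three points form a nearly equilateral triangle has no solution on the line. In the plane it has solutions of two orientations, and neither can be moved into the other.

## 3. Solution Spaces and Cluster Trees

The *symbols* are $1,\dots,n$, with $n\ge2$. An *edge* is an unordered pair of distinct symbols. For $x\in(\mathbb R^d)^n$ and an edge $e=ab$ with $a<b$, put $x(e)=x_b-x_a$. Let $\mathrm{Conf}_n(\mathbb R^d)$ be the set of $x$ whose $n$ points are distinct.

A *strict constraint* has the form $e\ll f$, where $e$ and $f$ are edges. The letter $\mathcal S$ always denotes a set of strict constraints.

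**Definition 1:** The *solution space* of $\mathcal S$ at ratio $B$ is
$$\mathrm{Sol}_d(\mathcal S,B)=\{x\in \mathrm{Conf}_n(\mathbb R^d): B\,|x(e)|<|x(f)| \text{ for every } e\ll f \text{ in } \mathcal S\}.$$
We omit $d$ when it is clear.

**Definition 2:** A *cluster tree* is a rooted tree whose leaves are the symbols. Each internal node has at least two children and a positive label, and labels increase strictly toward the root. For an edge $e$, we write $T(e)$ for the label of the least common ancestor of its ends in $T$.

These are Davis's cluster trees for distinct points. The functions $e\mapsto T(e)$ are exactly the *ultrametrics*: the positive functions $\rho$ on edges with $\rho(ac)\le\max(\rho(ab),\rho(bc))$.

An ultrametric $\rho$ *satisfies* $e\ll f$ if $\rho(e)<\rho(f)$. It satisfies the *non-strict constraint* $e\preceq f$ if $\rho(e)\le\rho(f)$. A system of constraints of both kinds is *consistent* if some ultrametric satisfies it. Consistency can be tested in polynomial time (Davis, 1999, Section 6.2). Davis allows the value zero, but adding 1 to the value of every edge removes it.

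We write $\mathcal S_T$ for the set of all strict constraints satisfied by $T$. Trees with the same $\mathcal S_T$ are regarded as the same, so there are finitely many.

## 4. Moving Between Solutions

The basic operation moves a solution to one in which all the required ratios are as large as we please.

**Definition 3:** Let $x\in\mathrm{Conf}_n(\mathbb R^d)$. A point $z\in(\mathbb R^d)^n$ is a *$B'$-exaggeration* of $x$, for the system $\mathcal S$, if

i. $\langle z(g),x(g)\rangle>0$ for every edge $g$; and

ii. $\langle z(f),x(f)\rangle/|x(f)|>B'|z(e)|$ for every $e\ll f$ in $\mathcal S$.

The $B'$-exaggerations of $x$ form a convex subset of $\mathrm{Sol}(\mathcal S,B')$. The following procedure finds one by repeatedly pulling the points apart across an empty slab.

```
procedure exaggerate(in S : constraints; x : solution; B' : ratio)
   list S as e_1 << f_1, ..., e_m << f_m, with |x(e_1)| <= ... <= |x(e_m)|;
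   z := x;  c := the diameter of x;
   for i = 1 ... m do
      u := x(f_i) / |x(f_i)|;
      give each symbol a the height <x_a, u>;
      find the widest gap between consecutive heights
         in the interval spanned by the two ends of f_i;
      for each symbol a above this gap do z_a := z_a + B' c u endfor;
      c := c + B' c
   endfor;
   return z
end exaggerate.
```

**Lemma 1:** Let $B'\ge B\ge n-1$ and $x\in\mathrm{Sol}(\mathcal S,B)$. Then the procedure returns a $B'$-exaggeration of $x$.

**Theorem 1:** If $B'\ge B\ge n-1$, then the inclusion $\mathrm{Sol}_d(\mathcal S,B')\subseteq\mathrm{Sol}_d(\mathcal S,B)$ is a homotopy equivalence.

A *straight move* is a line segment in $(\mathbb R^d)^n$; that is, all points move at once, each at constant velocity.

**Theorem 2:** If $d\ge2$ and $B\ge n-1$, then any two points of $\mathrm{Sol}_d(\mathcal S,B)$ are joined within it by at most five straight moves.

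The path is explicit. We exaggerate both solutions, flatten them onto two perpendicular lines, and pass directly from one line to the other. A random pair of perpendicular lines works with probability at least $1/2$. The rest of the construction takes polynomially many arithmetic operations, comparisons, and square roots.

## 5. The Holes in the Solution Space

All cohomology has integer coefficients. Each edge $e$ gives a direction map $x\mapsto x(e)/|x(e)|$ to the sphere $\mathbb S^{d-1}$. For $d\ge2$, let $\omega_e$ be the pullback of a fixed generator of $H^{d-1}(\mathbb S^{d-1})$. For $d=1$, let $\omega_e\in H^0$ be the function that is 1 when $x(e)>0$ and 0 otherwise.

**Definition 4:** An *increasing forest* is a set $F$ of edges in which each symbol is the larger end of at most one edge. We write $\omega_F$ for the product of the $\omega_e$ over $e\in F$, taken in increasing order of larger end.

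There are $n!$ increasing forests, and their classes form a basis of $H^*(\mathrm{Conf}_n(\mathbb R^d))$. We now describe which of them form a basis when constraints are imposed.

**Definition 5:** Let $\mathcal W(F)$ be the following system of non-strict constraints. For each edge of $F$, each way of naming its ends $a$ and $b$, and each symbol $k<a$ other than $b$, it contains
$$ab\preceq ak .$$
We say that $F$ *fits* a cluster tree if the tree satisfies $\mathcal W(F)$. We call $F$ *admissible* for $\mathcal S$ if $\mathcal S\cup\mathcal W(F)$ is consistent.

In words, neither end of an edge of $F$ may have an earlier symbol much closer to it than the other end is.

**Theorem 3:** Let $d\ge1$ and $B\ge n-1$. Then $H^*(\mathrm{Sol}_d(\mathcal S,B))$ is free abelian, and the classes $\omega_F$ of the admissible increasing forests $F$ are a basis. Moreover, a class is zero if and only if it is zero on $\mathrm{Sol}_d(\mathcal S_T,B)$ for every cluster tree $T$ satisfying $\mathcal S$.

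Each space $\mathrm{Sol}_d(\mathcal S_T,B)$ has the cohomology ring of a product of unconstrained configuration spaces (Lemma 7). So the second statement determines the ring structure as well.

For $d\ge2$, the Betti number in degree $p(d-1)$ is the number of admissible forests with $p$ edges, and all other Betti numbers vanish. For fixed $p$, this number can be computed by $O(n^{2p})$ runs of Davis's test.

**Corollary 2:** Let $d\ge1$ and $B\ge n-1$. The following numbers are equal:

- the sum of the Betti numbers of $\mathrm{Sol}_d(\mathcal S,B)$;
- the number of admissible increasing forests;
- the number of left-to-right orders of the symbols that occur in solutions on the line.

**Proof:** The first two are equal by Theorem 3. On the line, the constraints become linear once the order is fixed. So each order that occurs gives one convex component, and Theorem 3 with $d=1$ counts these components. □

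In Examples 1 and 2, $\mathcal S=\{12\ll34\}$. A forest containing $23$ and $24$ requires $23\preceq12$ and $24\preceq12$. A forest containing $23$ and $34$ requires $34\preceq23\preceq12$. Both contradict $\mathcal S$, and one checks that all other forests are admissible. So we lose two forests with two edges and two with three edges. This reduces the unconstrained counts $1,6,11,6$ to $1,6,9,4$.

**Corollary 3:** Let $d\ge2$ and $B\ge n-1$, and let $\mathcal S$ be consistent. The suspension of $\mathrm{Sol}_d(\mathcal S,B)$ is homotopy equivalent to a wedge of spheres, one of dimension $|F|(d-1)+1$ for each non-empty admissible forest $F$.

**Proof:** The directions of the edges of $F$ give a map to the smash product $\mathbb S^{|F|(d-1)}$, under which a generator pulls back to $\omega_F$. The sum of the suspensions of these maps is an isomorphism on cohomology. The solution space is connected and semialgebraic, so its suspension has the homotopy type of a simply connected finite complex. Whitehead's theorem applies. □

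## 6. Smaller Ratios

The hypothesis $B\ge n-1$ cannot be weakened in Theorems 1 and 3. A little further below it, the dependence on dimension returns.

**Theorem 4:**

i. If $1\le B<n-1$, there is an inconsistent system on $n$ symbols that has solutions at ratio $B$ in every dimension. It has no admissible forest, and no solution at ratio $n-1$.

ii. Let $n\ge6$ and $B=n-5+1/(n-4)$. There is a system on $n$ symbols whose solution space is empty for $d=1$, has more than one component for $d=2$, and has torsion in $H^2$ for $d=3$.

Further below, the question that Theorem 2 always answers with "yes" becomes intractable.

**Theorem 5:** Fix $0<\delta<1$. The following problem is PSPACE-hard. Given a system $\mathcal S$ on $n$ symbols, an integer $B\ge n^{1-\delta}$, and two rational points of $\mathrm{Sol}_2(\mathcal S,B)$, decide whether they are joined by a path in $\mathrm{Sol}_2(\mathcal S,B)$.

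## 7. Conclusions

When $B\ge n-1$, cluster trees determine the whole cohomology ring of the solution space, and not just whether the space is empty. Davis treated non-strict constraints and order constraints as two separate extensions of his problem. Corollary 2 links them: the number of consistent ways of adding a system $\mathcal W(F)$ equals the number of feasible orders.

Several questions remain. We have treated only strict constraints on distinct points. We have determined the homotopy type only after suspension. We have not found the exact ratio, between $n-5$ and $n-1$, above which planar solution spaces are always connected. Finally, our proof of Corollary 2 is topological, and a direct bijection between forests and orders would be of interest.

## Appendix A. Proofs

We use five standard facts.

**F1.** Let $P$ be a metric space, and let $K\subseteq P\times\mathbb R^k$ be open, with every fibre over $P$ non-empty and convex. Then the projection $K\to P$ has a continuous section and is a homotopy equivalence. (Patch locally constant sections by a partition of unity, and contract the fibres linearly.)

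**F2.** Let $X_1\subseteq X_2\subseteq X_3\subseteq X_4$. If the inclusions $X_1\subseteq X_3$ and $X_2\subseteq X_4$ induce isomorphisms on cohomology, then so do all the inclusions. (The map induced by $X_2\subseteq X_3$ is both injective and surjective.)

**F3.** For $m,d\ge1$, the classes $\omega_F$ of the increasing forests on $m$ symbols are a basis of $H^*(\mathrm{Conf}_m(\mathbb R^d))$. For $d\ge2$ this is due to Arnold (1969) and Cohen (1976). For $d=1$ it follows by induction. Once the first $m-1$ points are ordered, the functions $1,\omega_{1m},\dots,\omega_{m-1,m}$ are a basis for the integer functions on the $m$ places available to the last point.

**F4.** If a metric space has an open cover whose non-empty finite intersections are all contractible, then it is homotopy equivalent to the nerve of the cover (Hatcher, 2002, Corollary 4G.3).

**F5.** A finite open cover $\{U_i\}$ of a space $Y$ has a Mayer–Vietoris spectral sequence converging to $H^*(Y)$. Its first page is the Čech complex $C^q=\bigoplus_{i_0<\dots<i_q}H^*(U_{i_0}\cap\dots\cap U_{i_q})$. In particular, if $H^q(C)=0$ for all $q>0$, then restriction is an isomorphism $H^*(Y)\to H^0(C)$ (Bott and Tu, 1982, Section 15).

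### Proof of Lemma 1

Let $u_i$ and $c_i$ be the values of $u$ and $c$ used in step $i$. Let $y^i$ assign $u_i$ to the symbols moved in that step and $0$ to the others. If $D$ is the diameter of $x$, then
$$z=x+\sum_i B'c_i\,y^i,\qquad c_i=D+\sum_{j<i}B'c_j .$$

The interval spanned by $f_i$ has length $|x(f_i)|>(n-1)|x(e_i)|$, and the heights cut it into at most $n-1$ gaps. So the chosen gap is wider than $|x(e_i)|$. Hence none of $e_1,\dots,e_i$ crosses it, and $y^i(e_j)=0$ for $j\le i$.

An edge $g$ that crosses the gap has its upper end moved upward and its lower end fixed. So $\langle y^i(g),x(g)\rangle\ge0$ and $|y^i(g)|\le1$ for every edge $g$, and $y^i(f_i)=u_i$.

It follows that $\langle z(g),x(g)\rangle\ge|x(g)|^2>0$ for every $g$. Also $|z(e_i)|\le c_i$, while $\langle z(f_i),u_i\rangle\ge|x(f_i)|+B'c_i>B'c_i$. □

### Proof of Theorem 1

**Lemma 4:** Let $z$ be a $B'$-exaggeration of $x$. If $x\in\mathrm{Sol}(\mathcal S,B_0)$ and $B_0\le B'$, then the segment from $x$ to $z$ lies in $\mathrm{Sol}(\mathcal S,B_0)$.

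**Proof:** Both $x$ and $z$ are $B_0$-exaggerations of $x$, and these form a convex subset of $\mathrm{Sol}(\mathcal S,B_0)$. □

The conditions of Definition 3 are open in the pair $(x,z)$. By Lemma 1 and F1, we can choose a $B'$-exaggeration $z(x)$ continuously for $x\in\mathrm{Sol}(\mathcal S,B)$. By Lemma 4, the homotopy $(1-t)x+tz(x)$ preserves both $\mathrm{Sol}(\mathcal S,B)$ and $\mathrm{Sol}(\mathcal S,B')$. So $z$ is a homotopy inverse of the inclusion. □

### Proof of Theorem 2

Let $x,y$ be the two solutions, and put $\eta=1/(2n^2d)$. Let $x',y'$ be $(B/\eta)$-exaggerations of them. By Lemma 4, the moves from $x$ to $x'$ and from $y'$ to $y$ stay in $\mathrm{Sol}(\mathcal S,B)$.

For a fixed unit vector $u$ and a uniformly random unit vector $w$, the probability that $|\langle u,w\rangle|<\eta$ is at most $\eta d$. So, with probability at least $1/2$, a random orthonormal pair $w,w'$ satisfies
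$$|\langle x'(g),w\rangle|\ge\eta|x'(g)|,\qquad|\langle y'(g),w'\rangle|\ge\eta|y'(g)|$$
for every edge $g$. Fix such a pair. Let $x''$ be the orthogonal projection of $x'$ on the line $\mathbb Rw$, and $y''$ that of $y'$ on $\mathbb Rw'$.

On the move from $x'$ to $x''$, the length of each edge $g$ stays between $\eta|x'(g)|$ and $|x'(g)|$. So this move stays in $\mathrm{Sol}(\mathcal S,B)$, as does the move from $y''$ to $y'$.

On the move from $x''$ to $y''$, the squared length of $g$ is $(1-t)^2|x''(g)|^2+t^2|y''(g)|^2$. So the points stay distinct and every constraint continues to hold. The path is $x,x',x'',y'',y',y$. □

### Proof of Theorem 3

We cover most of the solution space by the sets $\mathrm{Sol}(\mathcal S_T,B)$. Lemma 5 describes this cover, and Lemma 7 computes the cohomology of its members. The Čech complex then has one piece for each forest, and Lemma 6 shows that each piece has no higher cohomology.

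**Lemma 5:**

i. If $\mathcal S_{T_0}\cup\dots\cup\mathcal S_{T_q}$ is consistent, then it equals $\mathcal S_T$ for some cluster tree $T$.

ii. For every $\mathcal S$ and $B$, there is $B'\ge B$ such that $\mathrm{Sol}(\mathcal S,B')$ is contained in the union of the sets $\mathrm{Sol}(\mathcal S_T,B)$, over the trees $T$ satisfying $\mathcal S$.

iii. If $\mathcal S$ is inconsistent and $B\ge n-1$, then $\mathrm{Sol}(\mathcal S,B)$ is empty.

**Proof:** (i) Let $\rho$ satisfy the union. Then $\rho(e)\le\rho(f)$ implies $T_i(e)\le T_i(f)$, so each $T_i$ is a non-decreasing function of $\rho$. The same is true of $T=\sum_iT_i$, which is therefore an ultrametric. Since the $T_i$ never order two edges in opposite ways, $T(e)<T(f)$ if and only if $T_i(e)<T_i(f)$ for some $i$.

(ii) Otherwise there are points $x^k\in\mathrm{Sol}(\mathcal S,k)$ outside the union, with $k\to\infty$. Pass to a subsequence along which every ratio $|x^k(e)|/|x^k(f)|$ converges in $[0,\infty]$. The relation "the limit is finite" is a total preorder on edges. By the triangle inequality, ranking the edges in this preorder gives an ultrametric $T$. We have $T(e)<T(f)$ exactly when the limit is $0$. So $T$ satisfies $\mathcal S$, and $x^k\in\mathrm{Sol}(\mathcal S_T,B)$ for large $k$, a contradiction.

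(iii) By (ii), $\mathrm{Sol}(\mathcal S,B')$ is empty for some $B'\ge B$. Apply Theorem 1. □

Let $\mathcal T$ be the set of cluster trees satisfying $\mathcal S$. For an increasing forest $F$, let $\Delta_F$ be the simplicial complex of those non-empty $\sigma\subseteq\mathcal T$ for which
$$\mathcal W(F)\cup\bigcup_{T\in\sigma}\mathcal S_T$$
is consistent. It is a subcomplex of $\Delta=\Delta_\emptyset$. For $\sigma\in\Delta$, let $T_\sigma$ be the tree given by Lemma 5(i).

**Lemma 6:** A simplex $\sigma\in\Delta$ lies in $\Delta_F$ if and only if $F$ fits $T_\sigma$. The complex $\Delta_F$ is contractible if $F$ is admissible, and is empty otherwise.

**Proof:** If $F$ fits $T_\sigma$, then $T_\sigma$ shows that $\sigma\in\Delta_F$. Conversely, suppose $\rho$ satisfies $\mathcal S_{T_\sigma}\cup\mathcal W(F)$. Every strict comparison true of $T_\sigma$ is true of $\rho$. Hence every non-strict comparison true of $\rho$ is true of $T_\sigma$, and $F$ fits $T_\sigma$.

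For any system $\Sigma$ of strict and non-strict constraints, let $R(\Sigma)$ be the space of real-valued ultrametrics satisfying it. This space is closed under positive scaling and under pointwise maximum. If it contains a point $\rho_0$, then it is contracted by the homotopy
$$\rho\mapsto\max\big((1-t)\rho,\;t\rho_0\big).$$

The sets $R(\mathcal S_T\cup\mathcal W(F))$, for $T\in\mathcal T$, form a relatively open cover of $R(\mathcal S\cup\mathcal W(F))$. Their intersections have the form $R(\Sigma)$, and the nerve of the cover is $\Delta_F$. Apply F4. □

For an increasing forest $F$, let $F(j)$ be the smaller end of the edge with larger end $j$, or $0$ if there is no such edge. Order the forests totally by putting $G<F$ if $G(j)<F(j)$ at the largest $j$ where they differ.

For an internal node $N$ of a cluster tree, take the least symbol under each child of $N$. Call these symbols the *leaders* of $N$, and denote the set of them by $L_N$. If $a$ and $b$ have least common ancestor $N$, write $a',b'\in L_N$ for the leaders of the children containing $a$ and $b$.

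**Lemma 7:** Let $T$ be a cluster tree, let $B\ge n-1$, and let $U=\mathrm{Sol}(\mathcal S_T,B)$.

i. Recording the positions of the leaders gives an isomorphism $H^*(\prod_N\mathrm{Conf}_{|L_N|}(\mathbb R^d))\to H^*(U)$. The directions of $x_b-x_a$ and $x_{b'}-x_{a'}$ induce the same map $H^*(\mathbb S^{d-1})\to H^*(U)$.

ii. The classes $\omega_F$, for the increasing forests $F$ that fit $T$, are a basis of $H^*(U)$.

iii. If $F$ does not fit $T$, then on $U$ the class $\omega_F$ is an integer combination of classes $\omega_G$, where $G$ fits $T$ and $G<F$.

**Proof:** (i) Let $z_N$ be the configuration $(x_a)_{a\in L_N}$ modulo translation. The map $x\mapsto(x_1,(z_N)_N)$ is a linear isomorphism, since $x$ can be rebuilt from the root downward. Let $m_N$ and $M_N$ be the least and greatest distances between two points of $z_N$.

Let $V(\beta)$ be the set of $x$ such that every $m_N>0$, and $\beta M_N<m_{N'}$ whenever $N$ has a smaller label than $N'$. Write $z_N=r_N\theta_N$, where $\theta_N$ has diameter 1. For fixed $(\theta_N)$, the permitted values of $(x_1,(r_N))$ form a non-empty convex set. So, by F1, the map from $V(\beta)$ to $\prod_N\mathrm{Conf}_{|L_N|}(\mathbb R^d)$ is a homotopy equivalence. In particular, so is the inclusion $V(3\beta)\subseteq V(\beta)$.

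Any two leaders of $N$ have least common ancestor $N$. Hence $\mathrm{Sol}(\mathcal S_T,\beta)\subseteq V(\beta)$ for every $\beta$.

Now take $\beta=\max(B,4n)$ and $x\in V(3\beta)$. Let $a,b$ have least common ancestor $N$. The vector $x_a-x_{a'}$ is a sum of fewer than $n$ vectors, each joining two leaders of a node below $N$. So its length is less than $m_N/4$, and the same holds for $b$. Thus
$$|(x_b-x_a)-(x_{b'}-x_{a'})|<m_N/2. \tag{1}$$
In particular, $m_N/2<|x_b-x_a|<3M_N/2$, which gives $x\in\mathrm{Sol}(\mathcal S_T,\beta)$. We have shown that
$$\mathrm{Sol}(\mathcal S_T,3\beta)\subseteq V(3\beta)\subseteq\mathrm{Sol}(\mathcal S_T,\beta)\subseteq V(\beta).$$

By Theorem 1 and F2, the inclusion $V(3\beta)\subseteq U$ is an isomorphism on cohomology. This proves the first claim. By (1), the two direction maps are homotopic on $V(3\beta)$, which proves the second.

(ii) The child of $N$ containing $a$ consists of $a$ and the symbols $k$ with $T(ak)<T(ab)$. So the constraints that $\mathcal W(F)$ attaches to $ab$ hold exactly when $a=a'$ and $b=b'$. Call such an edge a *leader edge*.

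Every symbol other than 1 is a non-least element of exactly one set $L_N$. Hence the increasing forests that fit $T$ are exactly the unions of one increasing forest on each $L_N$. Now apply (i), F3, and the Künneth formula.

(iii) Let $A_j\subseteq H^*(U)$ be the span of the $\omega_G$, where $G$ fits $T$ and uses only the symbols $1,\dots,j$. By the argument in (ii), $A_j$ is the image of the cohomology of the product of the configuration spaces on the sets $L_N\cap\{1,\dots,j\}$. So $A_j$ is a subring. By (i), it contains $\omega_{ab}$ whenever $a',b'\le j$, and in particular whenever $a,b\le j$.

Among the edges of $F$ that are not leader edges, let $ij$, with $i<j$, have the greatest larger end. Then
$$\omega_F=\alpha\,\omega_{ij}\,\omega_{F^+},$$
where $\alpha\in A_{j-1}$, and $F^+$ consists of the edges of $F$ with larger end above $j$. All the edges of $F^+$ are leader edges. There are two cases.

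- If $j'<j$, then $\alpha\,\omega_{ij}\in A_{j-1}$. So $\omega_F$ is a combination of classes $\omega_G$, where $G$ fits $T$, agrees with $F$ above $j$, and has $G(j)=0$.

- If $j'=j$, then $i'<i$, and $\omega_{ij}=\omega_{i'j}$ by (i). The same conclusion holds with $G(j)=i'$.

In both cases $G<F$. □

**Proof of Theorem 3:** If $\mathcal S$ is inconsistent, the theorem follows from Lemma 5(iii). Otherwise put $U_T=\mathrm{Sol}(\mathcal S_T,B)$ and
$$Y(B)=\bigcup_{T\in\mathcal T}U_T\subseteq\mathrm{Sol}(\mathcal S,B).$$

By Lemma 5, the intersection of the $U_T$ over $T\in\sigma$ is $U_{T_\sigma}$ if $\sigma\in\Delta$, and is empty otherwise. So the Čech complex of this cover is
$$C^q=\bigoplus_{\sigma\in\Delta,\ \dim\sigma=q}H^*(U_{T_\sigma}).$$

For each increasing forest $F$, let $C_{\le F}$ be obtained by replacing every summand with the span of the classes $\omega_G$, $G\le F$. Define $C_{<F}$ likewise. These are subcomplexes, because restriction takes $\omega_G$ to $\omega_G$. By Lemma 7(ii), the last of them is all of $C$.

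By Lemma 7(ii) and (iii), the summand of $C_{\le F}/C_{<F}$ at $\sigma$ is $\mathbb Z$, generated by $\omega_F$, if $F$ fits $T_\sigma$. Otherwise it is zero. So, by Lemma 6, $C_{\le F}/C_{<F}$ is the simplicial cochain complex of $\Delta_F$.

If $F$ is not admissible, this complex is zero. If $F$ is admissible, its only cohomology is $\mathbb Z$ in degree $0$, generated by the image of the cocycle $(\omega_F|_{U_T})_{T\in\mathcal T}$.

Induction along the filtration, using the long exact sequences, now shows that $H^q(C)=0$ for $q>0$. It also shows that these cocycles, for admissible $F$, are a basis of $H^0(C)$. By F5, the admissible $\omega_F$ are a basis of $H^*(Y(B))$, and $H^*(Y(B))$ embeds in $\prod_TH^*(U_T)$.

It remains to pass from $Y(B)$ to the whole solution space. Choose $B'$ by Lemma 5(ii), so that
$$Y(B')\subseteq\mathrm{Sol}(\mathcal S,B')\subseteq Y(B)\subseteq\mathrm{Sol}(\mathcal S,B).$$
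Restriction from $Y(B)$ to $Y(B')$ takes a basis to a basis, so it is an isomorphism. Restriction from $\mathrm{Sol}(\mathcal S,B)$ to $\mathrm{Sol}(\mathcal S,B')$ is an isomorphism by Theorem 1. By F2, so is restriction from $\mathrm{Sol}(\mathcal S,B)$ to $Y(B)$. □

### Proof of Theorem 4

(i) Take the constraints $\{i,i+1\}\ll\{1,n\}$ for $1\le i<n$. No ultrametric satisfies them, so by Lemma 5(iii) there is no solution at ratio $n-1$. Equally spaced points on a line satisfy them at every ratio $B<n-1$.

(ii) Put $k=n-4$, so that $B=k-1+1/k$ and $1/2\le B/k<1$. Use the symbols $v_0,\dots,v_k,a,b,c$ and the constraints

- $v_{i-1}v_i\ll v_0v_k$, for $2\le i\le k$;
- $v_0v_1\ll g$ and $g\ll v_0v_k$, for each side $g$ of the triangle $abc$.

Scale a solution so that $v_0v_k$ has length 1. Then $v_0v_1$ is longer than $1-(k-1)/B=1/(kB)$. So each side of the triangle has length strictly between $1/k$ and $1/B$. Since $1/B\le2/k$, the points $a,b,c$ are not collinear. Thus there is no solution on the line.

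In dimension $d\ge2$ there are solutions. Put the $v_i$ in order on a line, with each of the last $k-1$ steps just shorter than $1/B$. Take $abc$ equilateral, with side strictly between $B|v_0v_1|$ and $1/B$, and away from the $v_i$.

In the plane, a solution and its mirror image give $abc$ opposite orientations, so they lie in different components. In three dimensions, the frame of the triangle gives a rotation-equivariant map to $SO(3)$. Hence any rotation orbit is a retract of the solution space, and $H^2(SO(3))=\mathbb Z/2$ is a summand of its cohomology. □

### Proof of Theorem 5

The following problem is PSPACE-complete (Gopalan, Kolaitis, Maneva, and Papadimitriou, 2009). Given a 3-CNF formula and two satisfying assignments, decide whether they are joined by a sequence of satisfying assignments that changes one variable at a time. We may assume that no clause contains both a variable and its negation. By repeating literals, we may assume that each clause has exactly three.

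We first encode this problem by ordinary comparisons of distance in the plane, allowing points to coincide. The points are $A_1,A_2,A_3,O$, a point $p_v$ for each variable $v$, and a point $q_K$ for each clause $K$. Write $\lambda=|A_1A_2|$. For a small rational $\varepsilon>0$, impose:

a. $(1-\varepsilon)\lambda<|A_iA_3|<(1+\varepsilon)\lambda$ and $|A_iO|<(\tfrac12+\varepsilon)\lambda$, for $i=1,2$.

b. $|Op_v|>(\tfrac12-\varepsilon)\lambda$, for each $v$.

c. $|q_KA_j|<(1+\varepsilon)\lambda$, for each $K$ and $j=1,2,3$.

d. $|p_vA_1|<(1+\varepsilon)|q_KA_j|$ if the $j$th literal of $K$ is $v$, and $|p_vA_2|<(1+\varepsilon)|q_KA_j|$ if it is $\neg v$.

Call the literal $v$ *firm* if $|p_vA_1|<0.65\lambda$, and call $\neg v$ firm if $|p_vA_2|<0.65\lambda$.

**Lemma 8:** There is a rational $0<\varepsilon<1/2$, independent of the formula, such that in every solution of (a)–(d) each clause has a firm literal and no variable has both literals firm.

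**Proof:** Scale so that $\lambda=1$. First consider (a)–(c) with $\varepsilon=0$ and weak inequalities. Then $A_1A_2A_3$ is equilateral, and $O$ is the midpoint of $A_1A_2$. So
$$|p_vA_1|^2+|p_vA_2|^2=2|Op_v|^2+\tfrac12\ge1,$$
and one of these two distances is at least $1/\sqrt2>0.65$.

Let $r=1/\sqrt3$ be the circumradius of the triangle, and let $s$ be the distance from $q_K$ to its centre. Seen from the centre, some vertex makes an angle of at least $120^\circ$ with $q_K$. So $s^2+sr+r^2\le1$, which gives $s\le r$. Some vertex $A_j$ makes an angle of at most $60^\circ$. So $|q_KA_j|^2\le s^2-sr+r^2\le r^2$, and $r<0.65$.

Each of these two statements involves a bounded number of points. By compactness, for all small $\varepsilon$ we therefore have
$$\max_{i=1,2}|p_vA_i|>0.65,\qquad(1+\varepsilon)\min_j|q_KA_j|<0.65.$$
Together with (d), these give the lemma. □

We now attach a *standard position* to each satisfying assignment. Take $A_1A_2A_3$ equilateral with side 1, and let $O$ be the midpoint of $A_1A_2$. Put $p_v$ at $A_1$ if $v$ is true, and at $A_2$ if it is false.

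Take the boundary of the Reuleaux triangle on $A_1,A_2,A_3$. It consists of three unit arcs, each centred at one vertex and joining the other two. Shrink it toward its centre by the factor $1-\varepsilon/2$, and call the result $\Gamma$. The points of $\Gamma$ satisfy (c) and differ from every $A_j$. On the arc of $\Gamma$ opposite $A_j$, including its ends, we have $(1+\varepsilon)|qA_j|>1$.

Put $q_K$ at the corner of $\Gamma$ near $A_j$, for some $j$ such that the $j$th literal of $K$ is true. Then (d) holds for that literal because its left side is $0$. It holds for the other two literals because this corner lies on the arcs opposite the other two vertices.

**Lemma 9:** Two standard positions are joined by a path of solutions of (a)–(d) if and only if their assignments are joined by single changes through satisfying assignments.

**Proof:** Suppose there is a path. At time $t$, let $Q_t$ be the set of assignments that make all firm literals true. By Lemma 8, $Q_t$ is a non-empty subcube of satisfying assignments. Firmness is an open condition, so $Q_{t'}\subseteq Q_t$ for $t'$ near $t$. Hence the component of the graph of satisfying assignments that contains $Q_t$ is locally constant, and therefore constant. At a standard position, $Q_t$ consists of its assignment alone.

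Conversely, if two literals of $K$ are true, then $q_K$ can slide between their corners along the arc opposite the third vertex. So all standard positions of one assignment are joined.

Suppose that changing $v$ leads to another satisfying assignment. Then every clause has a true literal whose variable is not $v$. Slide each $q_K$ to the corner of such a literal. Then move $p_v$ along a semicircle with diameter $A_1A_2$. Throughout this move $|Op_v|=1/2$, and $p_v$ is within distance 1 of both $A_1$ and $A_2$. So (b) and (d) continue to hold. □

**Proof of Theorem 5:** Each comparison in (a)–(d) has the form $|g|<\alpha|h|$, where $g,h$ are edges and $\alpha$ comes from a fixed finite set of positive rationals. Let $B$ be an integer such that every $\alpha B$ is an integer at least 2.

Replace each comparison by a path of $\alpha B$ edges joining the ends of $g$, with new interior symbols. Impose $e\ll h$ for every edge $e$ of the path. Let $\mathcal S$ be the resulting system. Let $Z\subseteq(\mathbb R^2)^n$ be the open set defined by its inequalities at ratio $B$, with coincidences allowed.

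Fix the original points. The permitted positions of the new points on one path form a convex set. This set is non-empty exactly when $|g|<\alpha|h|$, and it then contains the equally spaced position. So the components of $Z$ correspond to those of the solution set of (a)–(d).

The space $\mathrm{Sol}_2(\mathcal S,B)$ is obtained from the open set $Z$ by deleting finitely many linear subspaces of codimension two. This deletion neither destroys nor disconnects any component.

Take standard positions for the two given assignments, with the new points equally spaced. Each inequality $B|x(e)|<|x(h)|$ holds with slack bounded below by a constant. So we can move each point by at most a suitable constant times $1/B$ and remain in the same component of $Z$. In polynomial time, we choose such moves so that the points become distinct and rational. By Lemma 9, the two resulting solutions are joined exactly when the assignments are.

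Finally, if the formula has size $m$, then $n\le\kappa mB$ for a constant $\kappa$. Take the least suitable $B\ge(\kappa m)^{1/\delta}$, which is polynomial in $m$. Then $n\le B^{1+\delta}$, and so $B\ge n^{1-\delta}$. □
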